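# CHARACTERIZATIONS OF THE WORST-CASE CONDITIONING OF SCALED AND RANDOMLY PERTURBED MATRICES

Claude

*Autonomous unpublished manuscript*

Let $A$ be a non-negative $n\times n$ matrix of tolerances, and let $X$ be a matrix of norm at most one which stays non-singular when its elements move within these tolerances. We determine how ill-conditioned $X$ can be. For small tolerances, and up to multiplying them by a fixed power of $n$, the answer is a min–max of cyclic products of $A$. The same quantity gives the worst case, over bounded matrices $B$, of the smallest singular value of $B$ plus independent noise with profile $A$, when the noise is bounded and has bounded densities. Thus every pattern of noise which contains a perfect matching has an exact exponent, and this exponent is the length of a cycle. We apply these results to scaling. If the squared moduli of the elements of a non-singular matrix form a doubly stochastic matrix with elements at most $1/d$, then its condition number is at most $(6n^4\kappa^*)^{6n/d}$, where $\kappa^*$ is the infimum over all row and column scalings. No criterion which uses only the moduli can improve the order $n/d$ of this exponent.

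*Key words*: Scalings, Condition Number, Cyclic Products, Equilibration, Smallest Singular Value, Smoothed Analysis.

## 1. Introduction

Let $X$ be a non-singular $n\times n$ matrix, $n\ge2$, and let $\|\cdot\|$ be the maximum row sum norm. Put $\sigma(X)=1/\|X^{-1}\|$, $\kappa(X)=\|X\|\,\|X^{-1}\|$ and

$$\kappa^*(X)=\inf_{D,E}\kappa(DXE), \tag{1.1}$$

where $D$ and $E$ are positive diagonal matrices. The usual scaling criteria choose $D$ and $E$ from the moduli of the elements of $X$. We ask what these moduli guarantee about $\kappa(X)$ in comparison with $\kappa^*(X)$.

The answer involves the following function of a non-negative matrix $A$. A bijection $\tau$ from the columns to the rows defines a directed graph on the rows, in which the arc from $i$ to $\tau(j)$ has weight $A_{ij}$. Let $\gamma(z)$ be the product of the weights on a directed cycle $z$, and put

$$g(A)=\min_{\tau}\ \min_{v}\ \max_{z\ni v}\ \gamma(z), \tag{1.2}$$

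where $v$ ranges over the rows. By a *pattern* we mean a zero–one matrix $F$ whose ones contain a perfect matching. For a pattern, $g(\delta F)=\delta^{\theta(F)}$ for $0<\delta\le1$, where $\theta(F)$ is the largest value, over $\tau$ and $v$, of the length of a shortest cycle of ones through $v$.

Let $\beta_F(X)$ be the largest modulus of an element of $X$ divided by the smallest modulus of an element on $F$. We prove that

$$\kappa(X)\le\big(3n^2\,\beta_F(X)\,\kappa^*(X)\big)^{\theta(F)}, \tag{1.3}$$

and that the exponent of $\beta_F$ is exact for every $F$.

The function $g$ also solves a problem on random matrices. Let $X_{ij}=B_{ij}+A_{ij}\xi_{ij}$, where the $\xi_{ij}$ are independent, lie in $[-1,1]$ and have densities bounded by a constant. Suppose that the elements of $A$ are at most $1/(2n)$. We show that, with $K=O(n^6)$,

$$\begin{aligned}&\sigma(X)\ge g(A/K)\ \text{ with probability at least }1-1/n,&&\text{for every }B\text{ with }\|B\|\le1,\\ &\sigma(X)\le g(2nA)\ \text{ always},&&\text{for some }B\text{ with }\|B\|\le1.\end{aligned} \tag{1.4}$$

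Note that $\sigma(X)$ is within a factor $\sqrt n$ of the smallest singular value. The second line holds with $B$ a permutation matrix from which a single one has been removed.

The inequality underlying (1.3) and (1.4) is proved in Section 2. In Section 3 we show that it is sharp and derive (1.4). Section 4 describes $\theta(F)$ by chains of sets and estimates it for doubly stochastic and for sparse patterns. In Section 5 we prove (1.3), deduce a bound for equilibration, and show that no criterion based on moduli has an exponent of smaller order. Section 6 carries (1.4) over to rectangular matrices.

Fulkerson and Wolfe [7] proposed to minimize the ratio of the largest to the smallest non-zero element, and Curtis and Reid [5] used a least squares variant. Rothblum and Schneider [12] expressed the minimal ratio through cyclic products. They noted that the ratio is discontinuous in the data, and they raised the question of how such criteria are related to numerical performance. That question is our starting point. Bauer [1] found a formula for $\kappa^*$ which involves $X^{-1}$, and algorithms for optimal scaling in the spectral norm are studied in [11]. Van der Sluis [18] showed that equilibration is nearly optimal when only the rows, or only the columns, are scaled. Two-sided equilibration minimizes an upper bound for the condition number (see [6]), but we know of no earlier sharp comparison between it and $\kappa^*$.

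For random matrices, Sankar, Spielman and Teng [15] treated arbitrary $B$ with Gaussian noise on every element. This is the case $\theta=1$. Rudelson and Zeitouni [13] and Cook [4] obtained polynomial bounds for dense profiles under connectivity assumptions. For general profiles, Cook [4] and Tikhomirov [20] took $B$ to be a diagonal, respectively scalar, matrix bounded away from zero. When the variances form a doubly stochastic matrix with elements at most $1/d$, and $d$ is at least a fixed power of $n$, Tikhomirov's bound is $\exp(-n^{1+o(1)}/d)$. For such profiles we obtain $n^{-O(n/d)}$ for every $d$ and every polynomially bounded $B$, including $B=0$, with no connectivity assumption. Shah, Srivastava and Zeng [16] studied sparse noise on a random pattern chosen independently of $B$. For a fixed $B$ and noise tending to zero, leading exponents have long been computed combinatorially (Murota [10], Ma and Edelman [8]). To our knowledge, the worst case over $B$ has not been determined for a general profile.

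Our results have limitations. We require densities, whereas [4] allows discrete noise, and in the special cases above much better powers of $n$ are often known. For a pattern, our upper and lower bounds differ by a factor $n^{O(\theta)}$. We give no efficient algorithm for computing $g$.

## 2. Conversion of a scaling into a cyclic product

This section contains the main inequality. We begin by fixing notation.

Matrices may be real or complex. Inequalities between matrices, and the modulus $|X|$, are taken elementwise, and $A\le c$ means that every element of $A$ is at most $c$. We write $\|X\|_{\max}=\max|X_{ij}|$, $\circ$ for the elementwise product, and $J$ for a matrix of ones. Vectors carry the maximum norm. For any $X$, singular or not, $\sigma(X)=\min_{u\ne0}\|Xu\|/\|u\|$.

Throughout, $A$ is non-negative and its support is a pattern. (Otherwise every matrix with that support is singular.) A *cycle* is directed and has distinct vertices. Loops are allowed, and in (1.2) so are arcs of weight zero. The function $g$ is continuous, non-decreasing, and invariant under permutations of the rows and of the columns. It is positive, since the arcs of a perfect matching cover the vertices by cycles.

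For non-singular $X$ define

$$\mu(X,A)=\inf_{D,E}\ \|DAE\|_{\max}\,\|(DXE)^{-1}\|_{\max}. \tag{2.1}$$

Comparing norms gives

$$\mu(X,|X|)\le\kappa^*(X)\le n^2\mu(X,|X|). \tag{2.2}$$

The following interpretation is not used in the proofs. By the Perron–Frobenius theorem, $\mu(X,A)$ is within a factor $n^2$ of the spectral radius of $|X^{-1}|A$. For real $X$, Rump [14] showed that the reciprocal of this spectral radius is within a factor $(3+2\sqrt2)n$ of the least $t$ such that $X+Z$ is singular for some real $Z$ with $|Z|\le tA$. So, up to powers of $n$, the condition $\mu(X,A)\le1$ says that $X$ stays non-singular within the tolerances $A$.

**Lemma 1.** *If $A\le1$, $\|X\|\le1$ and $\mu(X,A)\le1$, then $\sigma(X)\ge g(A/(3n))$.*

**Proof.** Put $W=X^{-1}$. Since $g$ is continuous, it suffices to prove the bound with $\eta A$ in place of $A$, for each $0<\eta<1$. We may therefore assume that there are positive numbers $p_i,q_j$ with

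$$A_{ij}\le q_j/p_i\quad\text{and}\quad |W_{ji}|\le p_i/q_j\qquad\text{for all }i,j. \tag{2.3}$$

Permute the rows and the columns of $X$ and $A$ so that $p_1\ge\dots\ge p_n$ and $q_1\ge\dots\ge q_n$.

In (1.2) take $v=1$, $\tau(j)=j+1$ for $j<n$, and $\tau(n)=1$. We obtain positions $(i_1,j_1),\dots,(i_\ell,j_\ell)$ with $i_1=1$, $i_{k+1}=j_k+1$, $j_\ell=n$ and

$$\prod_{k=1}^{\ell}\frac{A_{i_kj_k}}{3n}\ge g(A/(3n)). \tag{2.4}$$

Retain only those positions whose column index exceeds all earlier column indices. Let $e_1<\dots<e_m=n$ be their column indices, let $a_1,\dots,a_m$ be the corresponding elements of $A$, and put $e_0=0$. The row index of the $t$th retained position is at most $e_{t-1}+1$. Hence, by (2.3) and the ordering of the $p_i$,

$$p_{e_{t-1}+1}/q_{e_t}\le1/a_t,\qquad t=1,\dots,m. \tag{2.5}$$

For $1\le t<m$, call $e_t$ a *break* if $p_{e_t+1}/q_{e_t}<1/(2n)$. Cutting $\{1,\dots,n\}$ after each break partitions $W$ into blocks, with square diagonal blocks $W_1,\dots,W_h$.

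Suppose that $W_b$ has the indices $e_r+1,\dots,e_s$. None of $e_{r+1},\dots,e_{s-1}$ is a break. By (2.3) and (2.5), every element of $W_b$ has modulus at most

$$\frac{p_{e_r+1}}{q_{e_s}}=\prod_{t=r+1}^{s}\frac{p_{e_{t-1}+1}}{q_{e_t}}\ \prod_{t=r+1}^{s-1}\frac{q_{e_t}}{p_{e_t+1}}\le(2n)^{s-r-1}\prod_{t=r+1}^{s}\frac1{a_t}.$$

As $a_t\le1$, it follows that

$$1+2\|W_b\|\le1+\prod_{t=r+1}^s\frac{2n}{a_t}\le\prod_{t=r+1}^s\frac{3n}{a_t}. \tag{2.6}$$

Next write $W=T+R$, where $R$ consists of the blocks strictly above the diagonal. If $W_{ji}$ belongs to $R$, then $j\le e<i$ for some break $e$, and so

$$|W_{ji}|\le p_{e+1}/q_e<1/(2n).$$

Thus $\|R\|\le\frac12$. Since $T=W(I-XR)$ and $\|X\|\le1$, the matrix $T$ is non-singular and $\|T^{-1}\|\le2$. Moreover, $T^{-1}$ is block lower triangular with diagonal blocks $W_b^{-1}$.

Let $\|y\|\le1$ and $u=Ty$. Forward substitution in $T^{-1}u=y$ gives

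$$u_b=W_b\Big(y_b-\sum_{c<b}(T^{-1})_{bc}\,u_c\Big).$$

With $M_b=\max_{c\le b}\|u_c\|$ and $M_0=0$, we get $\|u_b\|\le\|W_b\|(1+2M_{b-1})$. Therefore

$$1+2M_b\le(1+2\|W_b\|)(1+2M_{b-1}).$$

Multiplying these inequalities and using (2.6), we find

$$2\|W\|\le1+2\|T\|\le\prod_{b=1}^h(1+2\|W_b\|)\le\prod_{t=1}^m\frac{3n}{a_t}.$$

The factors of (2.4) which were not retained are at most one. So the last product is at most $1/g(A/(3n))$, and the lemma follows.

## 3. A characterization of the worst case by cyclic products

We now show that Lemma 1 is sharp, apart from the power of $n$. One lemma supplies the extremal matrices, and another shows that noise makes $\mu$ small.

**Lemma 2.** *In each of the following statements, $B$ can be taken to be a permutation matrix with a single one removed.*

(a) *If $A\le1/(2n)$, there is a $B$ such that $\sigma(B+Z)\le g(2nA)$ whenever $|Z|\le A$.*

(b) *For each pattern $F$ there is a $B$ such that $\sigma(B+Z)\le2\|Z\|^{\theta(F)}$ whenever $Z$ is supported on $F$ and $\|Z\|\le\frac12$.*

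**Proof.** Choose $\tau$ and $v$ attaining $g(2nA)$ in case (a), and attaining $\theta(F)$ in case (b). Permute the columns so that $\tau$ is the identity. Let $B$ be the identity matrix with its $(v,v)$ element replaced by zero.

In both cases $\|Z\|\le\frac12$. Let $Z'$ be $Z$ without row and column $v$, and let $r$ and $c$ be that row and that column without $Z_{vv}$. Let $u$ have $u_v=1$ and remaining part $-(I+Z')^{-1}c$. Then $(B+Z)u$ vanishes except in coordinate $v$, where it equals

$$\alpha=Z_{vv}-\sum_{k\ge0}(-1)^k\,r(Z')^kc. \tag{3.1}$$

Hence $\sigma(B+Z)\le|\alpha|$. Up to sign, the term of degree $\ell$ in (3.1) is the sum of the products of the elements of $Z$ along at most $n^{\ell-1}$ closed walks of length $\ell$ from $v$. Each such walk contains a cycle through $v$.

In case (a) we have $2nA\le1$. So the product of $2nA$ along a walk is at most its product along that cycle, which is at most $g(2nA)$. Thus

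$$|\alpha|\le\sum_{\ell\ge1}n^{\ell-1}(2n)^{-\ell}g(2nA)\le g(2nA).$$

In case (b) the term of degree $\ell$ vanishes for $\ell<\theta(F)$, and its modulus is at most $\|Z\|^\ell$ for every $\ell$. Summing proves (b).

**Lemma 3.** *Let $\Xi=(\xi_{ij})$ have independent real elements with densities bounded by $L$, let $B$ be any fixed matrix, and let $X=B+A\circ\Xi$. Then $X$ is almost surely non-singular, and for $t>0$*

$$\operatorname{Prob}\{\mu(X,A)>t\}\le8Ln^4/t.$$

The proof adapts an argument of Cheung and Cucker [2] and is given in the Appendix. The three lemmas yield our two characterizations.

**Theorem 1.** *Let $\omega(A)=\inf\{\sigma(X)\mid\|X\|\le1,\ \mu(X,A)\le1\}$. If $A\le1/(32n^5)$, then*

$$g(A/(3n))\le\omega(A)\le g(32n^5A).$$

*In particular, for every pattern $F$ and $0<\delta\le1/(32n^5)$,*

$$(\delta/(3n))^{\theta(F)}\le\omega(\delta F)\le(32n^5\delta)^{\theta(F)}.$$

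**Proof.** The lower bound is Lemma 1. For the upper bound put $A'=16n^4A$, so that $A'\le1/(2n)$. Take $B$ from Lemma 2(a) for $A'$, and let the $\xi_{ij}$ be uniform on $[-1,1]$. By Lemma 3 with $L=\frac12$, some value $Y$ of $B+A'\circ\Xi$ has $\mu(Y,A')\le8n^4$. Then $X=Y/2$ satisfies $\|X\|\le1$, $\mu(X,A)\le1$ and $\sigma(X)\le g(2nA')$.

**Theorem 2.** *Let $A\le1$, and let $\Xi$ have independent real elements with densities bounded by $L\ge1$. Let $M\ge1$, $0<\varepsilon<1$ and $K=24Ln^5M/\varepsilon$.*

(a) *For every $B$, the matrix $X=B+A\circ\Xi$ satisfies*

$$\operatorname{Prob}\{\|X\|\le M\ \text{and}\ \sigma(X)<g(A/K)\}\le\varepsilon.$$

(b) *If $A\le1/(2n)$ and $|\Xi|\le1$, there is a $B$ with $\|B\|=1$ for which $\sigma(X)\le g(2nA)$ always.*

**Proof.** Put $t=8Ln^4/\varepsilon$. By Lemma 3, $\mu(X,A)\le t$ with probability at least $1-\varepsilon$. If also $\|X\|\le M$, then Lemma 1 applies to $X/M$ and $A/(tM)$. It gives $\sigma(X)\ge Mg(A/(3ntM))\ge g(A/K)$. Part (b) is Lemma 2(a).

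Taking $M=2$ and $\varepsilon=1/n$ gives (1.4). Part (a) also covers unbounded noise. For example, if $\mathbb E|\xi_{ij}|\le1$ for all $i,j$, then $\|X\|\le\|B\|+n^2/\varepsilon$ with probability at least $1-\varepsilon$, by Markov's inequality.

## 4. A combinatorial characterization of the exponent

To use the preceding results one needs estimates for $\theta(F)$. We first remove the permutation from its definition.

For a set $S$ of rows, let $N(S)$ be the set of columns in which these rows have a one of $F$. A *chain of length $m$* is a sequence of sets of rows $\emptyset\ne S_1\subseteq\dots\subseteq S_m$ such that

$$|N(S_k)|<|S_{k+1}|,\qquad k=1,\dots,m-1. \tag{4.1}$$

**Theorem 3.** *The exponent $\theta(F)$ is the greatest length of a chain.*

**Proof.** Let $\tau$ and $v$ attain $\theta=\theta(F)$, and let $S_k$ consist of the rows at distance at most $k-1$ from $v$ along arcs of weight one. For $k<\theta$ we have $\tau(N(S_k))\subseteq S_{k+1}\setminus\{v\}$. So $S_1,\dots,S_\theta$ is a chain.

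Conversely, take a chain of length $m$ and a row $v\in S_1$. The sets $N(S_k)$ are nested. By (4.1) we can define an injection $\tau$ successively on them so that $\tau(N(S_k))\subseteq S_{k+1}\setminus\{v\}$ for $k<m$. Extend $\tau$ to a bijection. A walk from $v$ along $k$ arcs of weight one, where $1\le k<m$, ends in $S_{k+1}\setminus\{v\}$. Hence $\theta(F)\ge m$.

For example, if $F$ is the direct sum of $n/d$ blocks of ones of order $d$, then $\theta(F)=n/d$. Indeed, the unions of the first $k$ blocks form a chain, and in any chain the sets $N(S_k)$ are strictly increasing unions of blocks.

Parts (a) and (b) of the next lemma are versions of known diameter bounds (Soares [19], Chung [3]). We include the short proofs.

**Lemma 4.** *Let $F$ be a pattern.*

(a) *If $F$ is the support of a doubly stochastic matrix $P\le1/d$, where $d>0$, then $\theta(F)\le3n/d$.*

(b) *If $F$ is the support of a doubly stochastic matrix $P$, and $P-J/n$ has spectral norm at most $\lambda\in(0,1)$, then $\theta(F)\le1+\log n/\log(1/\lambda)$.*

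(c) *If $F$ has at most $sn$ ones, then $(2s+1)^{\theta(F)}>n/2$.*

**Proof.** The hypotheses of (a) and (b) are invariant under column permutations. So in these parts we may suppose that $\theta=\theta(F)$ is attained by the identity and a row $v$.

(a) Let $V_k$ be the set of vertices at distance $k$ from $v$. Put $n_k=|V_k|$ and $n_{-1}=0$, and note that $n_k\ge1$ for $0\le k<\theta$. Give the arcs the weights $P_{ij}$, and let $U=V_0\cup\dots\cup V_{k-1}$. The weight entering $U$ equals the weight leaving $U$. The latter is at most $n_{k-1}n_k/d$, since it all passes from $V_{k-1}$ to $V_k$.

The arcs starting in $V_k$ have total weight $n_k$ and end in $U\cup V_k\cup V_{k+1}$. Therefore

$$n_k\le(n_{k-1}n_k+n_k^2+n_kn_{k+1})/d.$$

Thus $d\le n_{k-1}+n_k+n_{k+1}$ for $0\le k<\theta$, and summation gives $\theta d\le3n$.

(b) We have $P^k=J/n+(P-J/n)^k$. So $(P^k)_{vv}\ge1/n-\lambda^k$, which is positive when $k>\log n/\log(1/\lambda)$.

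(c) At least $n/2$ rows have at most $2s$ ones. We build a chain from these rows, beginning with a single row. Given $S_k$, enlarge it to a set $S_{k+1}$ of size $|N(S_k)|+1$. This size exceeds $|S_k|$, because $F$ contains a perfect matching, and by induction it is at most $(2s+1)^k$. So the step is possible while $(2s+1)^k\le n/2$. By Theorem 3, this inequality fails for $k=\theta(F)$.

**Lemma 5.** *Let $P\le1/d$ be doubly stochastic. There is a pattern $F$ with $\theta(F)\le6n/d$ and $P\ge F/(2n^2)$.*

**Proof.** By the theorems of Birkhoff and Carathéodory, $P$ is a convex combination of at most $n^2$ permutation matrices. Discard those whose coefficient is less than $1/(2n^2)$. The remaining coefficients have sum at least $\frac12$. After normalization we obtain a doubly stochastic matrix with elements at most $2/d$. Let $F$ be its support and apply Lemma 4(a).

These estimates specialize Theorem 2 as follows.

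**Theorem 4.** (a) *Under the hypotheses of Theorem 2, suppose that $A\ge P$ for some doubly stochastic $P\le1/d$; for instance, $A_{ij}=\sqrt{P_{ij}}$. Then for every $B$*

$$\operatorname{Prob}\{\|X\|\le M\ \text{and}\ \sigma(X)<(2n^2K)^{-6n/d}\}\le\varepsilon.$$

(b) *Let $F$ be a pattern and $X=B+n^{-2}F\circ\Xi$, where the $\xi_{ij}$ are independent and uniform on $[-1,1]$. For every $B$ with $\|B\|\le1$ we have $\sigma(X)\ge(48n^8)^{-\theta(F)}$ with probability at least $1-1/n$. For some such $B$ we always have $\sigma(X)\le2n^{-\theta(F)}$.*

**Proof.** Part (a) follows from Theorem 2(a), Lemma 5 and the monotonicity of $g$. For (b), use Theorem 2(a) with $L=1$, $M=2$ and $\varepsilon=1/n$, and then Lemma 2(b).

The order $n/d$ in (a) is best possible. Let $F$ be the direct sum of $n/d$ blocks of ones of order $d$, let $A=F/\sqrt d$, and let $|\Xi|\le1$. If $B$ is $n^2$ times the matrix of Lemma 2(b), then $\sigma(X)\le2n^{2-n/d}$.

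By (b), a sequence of patterns gives a polynomial bound for all $B$ with $\|B\|\le1$ *if and only if* their exponents are bounded. By Lemma 4(c), this requires at least $n^{1+c}$ noisy elements for some $c>0$ and all large $n$.

Conversely, $n^{1+c}$ elements suffice for every $0<c<1$. For all $n$ and all $d\ge3$ there is a $d$-regular bipartite multigraph with $n$ vertices on each side whose second singular value is at most $2\sqrt{d-1}$ [9]. For $d=\lfloor n^c\rfloor$, Lemma 4(b) shows that its support has $\theta\le1+2/c+o(1)$.

## 5. Scaling criteria

We return to the question of Section 1. Our first result bounds the condition number by $\kappa^*$ and a continuous function of the moduli.

**Theorem 5.** *For every non-singular $X$,*

$$\frac1{\kappa(X)}\ge g\!\left(\frac{|X|}{3n\,\kappa^*(X)\,\|X\|}\right). \tag{5.1}$$

*Hence (1.3) holds for every pattern $F$ contained in the support of $X$. Conversely, for every pattern $F$ there are matrices with $\kappa^*(X)\le32n^6$, with $\beta_F(X)$ finite and arbitrarily large, and with*

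$$\kappa(X)\ge\tfrac14\big(\beta_F(X)/(8n)\big)^{\theta(F)}.$$

**Proof.** Normalize so that $\|X\|=1$, and put $A=|X|/\kappa^*(X)$. Then $A\le1$, and $\mu(X,A)\le1$ by (2.2). Lemma 1 gives (5.1). As $\|X\|_{\max}\ge1/n$, we have $|X|\ge F/(n\beta_F(X))$, and (1.3) follows.

For the converse take $B$ from Lemma 2(b) and $0<\delta\le1/(4n)$. Put $A=B+\delta F$ and $X=A\circ\Xi$, with the $\xi_{ij}$ independent and uniform on $[1,2]$. By Lemma 3, some value of $X$ has $\mu(X,A)\le16n^4$. Since $|X|\le2A$, (2.2) gives $\kappa^*(X)\le32n^6$. Also $1/(2\delta)\le\beta_F(X)\le4/\delta$; the left inequality comes from the zero row of $B$.

We can write $X=D(B+Z)$, where $D$ is diagonal with diagonal elements in $[1,2]$, and $Z$ is supported on $F$ with $\|Z\|\le2n\delta$. So $\sigma(X)\le4(2n\delta)^{\theta(F)}$, while $\|X\|\ge1$. This proves the claim.

When $F$ is the support of $X$, $\beta_F(X)$ is the measure of Fulkerson and Wolfe, whose minimum over all scalings is the quantity $\beta$ of [12]. Theorem 5 states what a small $\beta$ guarantees. It also shows that the ratio need only be controlled on a pattern with a small exponent. Equilibration does this automatically.

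Call $X$ *equilibrated with spread $d$* if, for some $1\le p<\infty$, the matrix $(|X_{ij}|^p)$ is doubly stochastic with elements at most $1/d$. The value $d=1$ is no restriction on an equilibrated matrix. By Sinkhorn and Knopp [17], a non-zero matrix has an equilibrated scaling exactly when each of its non-zero elements lies in a perfect matching of its support.

**Theorem 6.** *If $X$ is non-singular and equilibrated with spread $d$, then*

$$\kappa(X)\le\big(6n^4\kappa^*(X)\big)^{6n/d}.$$

**Proof.** Apply Lemma 5 to $P=(|X_{ij}|^p)$. Since $P\le|X|\le1$, the resulting pattern has $\beta_F(X)\le2n^2$. Now use (1.3).

In particular, if $d\ge cn$ for a fixed $c>0$, the equilibrated condition number is bounded by a polynomial in $n$ and the optimal one. The next theorem shows that the order $n/d$ cannot be improved by any rule which ignores signs.

**Theorem 7.** *Let $d$ be a power of two, let $n=4kd$ with $k$ a positive integer, and let $t\ge15nd$. There are real $n\times n$ matrices $X^+$ and $X^-$, equilibrated with spread $d$, such that $|X^+|=|X^-|$ and $n\kappa^*(X^\pm)\le t^3$, while for all positive diagonal $D$ and $E$*

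$$\max\{\kappa(DX^+E),\ \kappa(DX^-E)\}\ge(t^3)^{n/(12d)}.$$

**Proof.** Define $a,c>0$ by $a+c=t$ and $a-c=1/(4t)$. Take unknowns $x_i,y_i$, with $i$ an integer modulo $2k$, and the linear forms

$$y_i-x_i,\qquad x_{i+1}-ax_i-s_icy_i. \tag{5.2}$$

Let $Y^+$ be their matrix when $s_i=1$ for $0\le i<k$ and $s_i=-1$ otherwise. Let $Y^-$ be their matrix for the opposite signs. In both cases the numbers $m_i=a+s_ic$ have product $4^{-k}$.

We first bound $\kappa^*(Y^\pm)$. There are $h_i>0$ with $h_{i+1}=2m_ih_i$ for all $i$. Substitute $x_i=h_ix_i'$ and $y_i=h_iy_i'$. After row scaling, the forms (5.2) become

$$f_i=t^2(y_i'-x_i'),\qquad f_i'=x_{i+1}'-\frac{ax_i'+s_icy_i'}{2m_i}.$$

Their matrix has norm at most $3t^2$. Furthermore,

$$x_{i+1}'-\tfrac12x_i'=f_i'+\frac{s_ic}{2m_it^2}f_i,\qquad\text{where }\frac{c}{2m_it^2}\le1.$$

So if all $|f_i|,|f_i'|\le1$, then all $|x_i'|\le4$ and $|y_i'|\le5$. Hence $Y^\pm$ is non-singular and $\kappa^*(Y^\pm)\le15t^2$.

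For a non-singular matrix $Y$ put $Q(Y)=|Y^{-1}||Y|$. Then $Q(DYE)=E^{-1}Q(Y)E$, and every element of this matrix is at most $\kappa(DYE)$.

In $Y^+$, set the second form of (5.2) with $i=2k-1$ equal to one, and all other forms equal to zero. The solution has $x_0=(1-4^{-k})^{-1}$ and $x_k=t^kx_0$. Since $x_0$ has coefficient one in that form, the $(x_k,x_0)$ element of $Q(Y^+)$ is at least $t^k$. By symmetry, so is the $(x_0,x_k)$ element of $Q(Y^-)$. The product of these two elements is unchanged by a common scaling.

Now let $H$ be a Hadamard matrix of order $d$. Then $\kappa(H)=d$ and $Q(H)=J$. Thus $\kappa^*(Y^\pm\otimes H)\le15dt^2\le t^3/n$, and $Q(Y^\pm\otimes H)=Q(Y^\pm)\otimes J$. Under any common scaling, the product of the condition numbers of the two matrices $Y^\pm\otimes H$ is therefore at least $t^{2k}$.

It remains to equilibrate them. We obtain three perfect matchings by assigning to the two forms in (5.2), for every $i$, the unknowns $(y_i,x_{i+1})$, $(y_i,x_i)$ or $(x_i,y_i)$. Together they cover the support. So $Y^+$ and $Y^-$ have a common scaling which equilibrates them with $p=2$. Let $X^\pm$ be the Kronecker products of these scaled matrices with $H/\sqrt d$. They have all the stated properties.

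**Example.** The Fulkerson–Wolfe criterion admits no bound in terms of $n$ and $\kappa^*$ alone. For $0<\eta<1$ let

$$X=\begin{pmatrix}\eta&1&1\\1&1&-1\\1&-1&1\end{pmatrix}.$$

The determinant is $-4$ and the cofactors have modulus at most $2$, so $\kappa(X)\le9/2$. Every scaling $Y$ satisfies $|Y_{11}Y_{ij}|=\eta|Y_{1j}Y_{i1}|$ for $i,j\ge2$. Hence its maximal ratio is at least $\eta^{-1/2}$. This value is attained by multiplying the first row and the first column by $\eta^{-1/2}$.

In any optimal $Y$ with $\|Y\|_{\max}=1$, the same identity forces $|Y_{1j}|=1$ and $|Y_{ij}|=\eta^{1/2}$ for $i,j\ge2$. Deleting the lower $2\times2$ block makes $Y$ singular. Therefore $\kappa(Y)\ge\eta^{-1/2}$.

## 6. Rectangular matrices

Let $0\le A\le1$ be an $m\times n$ matrix, $m\ge n$, having $n$ positive elements in distinct rows and columns. We reduce to the square case by appending $m-n$ columns of ones, and define $g(A)=g([A\ \ J])$.

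**Theorem 2′.** *Let $\Xi$ be $m\times n$ with independent real elements whose densities are bounded by $L\ge1$. Let $M\ge1$, $0<\varepsilon<1$ and $K=24Lm^5(M+m)/\varepsilon$.*

(a) *For every $B$, the matrix $X=B+A\circ\Xi$ satisfies*

$$\operatorname{Prob}\{\|X\|\le M\ \text{and}\ \sigma(X)<g(A/K)/K\}\le\varepsilon.$$

(b) *If $A\le1/(2m)$ and $|\Xi|\le1$, there is a $B$ with $\|B\|\le1$ for which $\sigma(X)\le g(2mA)$ always.*

**Proof.** (a) Append to $X$ columns of independent elements uniform on $[-1,1]$, to obtain a square matrix $\hat X$. Then $\|\hat X\|\le\|X\|+m$ and $\sigma(X)\ge\sigma(\hat X)$. By Theorem 2(a), it suffices to show that

$$g([A/K\ \ J/K])\ge g([A/K\ \ J])/K.$$

Traverse a cycle of $[A/K\ \ J]$ starting from $v$. If it uses several arcs from $J$, replace the part from the first to the last of them by a single arc from $J$. All weights are at most one, so the product does not decrease. Thus some maximal cycle uses at most one arc from $J$, and the inequality follows.

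(b) Let $\tau$ and $v$ attain $g([2mA\ \ J])$, and put $j_0=\tau^{-1}(v)$. If $j_0>n$, this value is one and we take $B=0$. Otherwise let $B$ have ones at the positions $(\tau(j),j)$ with $j\le n$, $j\ne j_0$, and zeros elsewhere.

As in Lemma 2, choose $u$ with $u_{j_0}=1$ so that $Xu$ vanishes in the $n-1$ non-zero rows of $B$. For any other row $i$, the number $(Xu)_i$ is a signed sum of products along walks from $i$ to $v$, with at most $m^{\ell-1}$ walks of length $\ell$. If $i\ne v$, then $\tau^{-1}(i)>n$, so an arc of weight one from $v$ to $i$ closes the walk. In either case each product has modulus at most $(2m)^{-\ell}g(2mA)$. Summing over $\ell$ gives $\|Xu\|\le g(2mA)$.

## Appendix: Scalings of randomly perturbed matrices

Here we prove Lemma 3. The idea of controlling the determinant and the cofactors one element at a time is taken from [2].

The determinant of $X$ is a polynomial in the $\xi_{ij}$. The monomial belonging to a perfect matching in the support of $A$ has a non-zero coefficient. So $\det X\ne0$ almost surely.

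Let $f$ be the determinant or one of the $n^2$ cofactors, and let $\partial_{kl}$ denote differentiation with respect to $X_{kl}$. As a function of $\xi_{kl}$, $f$ is affine with slope $A_{kl}\partial_{kl}f$. When the other variables are fixed, the inequality

$$A_{kl}|\partial_{kl}f|\le\tfrac12t|f| \tag{A.1}$$

can therefore fail only for $\xi_{kl}$ in an interval of length $4/t$. There are at most $2n^4$ choices of $f$ and $(k,l)$. So, with probability at least $1-8Ln^4/t$, all the inequalities (A.1) hold.

Assume that they hold, and put $W=X^{-1}$. Each $W_{ji}$ is a cofactor divided by the determinant, and $\partial_{kl}W_{ji}=-W_{jk}W_{li}$. The quotient rule and (A.1) give

$$|W_{jk}|\,A_{kl}\,|W_{li}|\le t\,|W_{ji}|\qquad\text{for all }i,j,k,l. \tag{A.2}$$

Define positive diagonal matrices by $E_{ll}=\max_i|W_{li}|$ and $D_{kk}=\max_j|W_{jk}|/E_{jj}$. Then $\|E^{-1}WD^{-1}\|_{\max}\le1$. Maximizing (A.2) over $i$ gives $|W_{jk}|A_{kl}E_{ll}\le tE_{jj}$. Dividing by $E_{jj}$ and maximizing over $j$ gives $D_{kk}A_{kl}E_{ll}\le t$. Hence $\mu(X,A)\le t$.
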